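\documentclass[a4paper,oneside,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\calclayout

\newcommand{\R}{\mathbb{R}}
\newcommand{\res}{\mathcal{R}}
\newcommand{\kin}{\mathcal{K}}
\newcommand{\Min}{\mathcal{M}}
\newcommand{\Haus}{\mathcal{H}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sign}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title[The cost of a shock for PINNs]{The Cost of a Shock for Physics Informed Neural Networks:\\ Sharp Residual Bounds, Entropy Losses and Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

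\begin{abstract}
We determine how large the strong residual of a continuous approximation to a discontinuous solution of a conservation law has to be. For every bounded $BV$ solution of a scalar law in any dimension, the least $L^p$ norm of the residual compatible with an $L^r$ error $\delta$ is $(K+o(1))\,\delta^{-r(1-1/p)}$, where $K$ is an explicit integral over the jump set. This holds for all $1\le p\le\infty$ and $1\le r<\infty$, with no assumption on the shape or time dependence of the approximation. A merely bounded solution can be approximated with vanishing strong residual if and only if it conserves every entropy. We obtain the sharp rate for systems as well. Finally, we show that an entropy loss proposed for weak PINNs stays bounded away from zero near every solution with a shock, unless the shock has one particular speed.
\end{abstract}

\maketitle

\section{Introduction}
Neural networks are now widely used as trial functions for partial differential equations. A physics informed neural network (PINN) \cite{RPK} is trained by making an $L^p$ norm of its PDE residual small, usually with $p=2$. This presupposes that some functions close to the exact solution have small residuals.

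For hyperbolic conservation laws the presupposition is in doubt, since solutions contain shocks while networks are continuous. Chaumet and Giesselmann \cite{CG} examined it for the standing shock of the Burgers equation. They considered approximations that pass between the two states in a layer of width $2\eps$, and showed that the residual is bounded below in $L^1$ and is at least of order $\eps^{-1/2}$ in $L^2$. Their computations cover stationary profiles, rigidly translated profiles, and profiles that change sign at a fixed point. They left general time dependence open.

Our first goal is to remove all assumptions on the approximation and to find the exact size of the residual. Let $u$ be a bounded weak solution of a scalar conservation law, with any $C^1$ flux and in any dimension, and write $\res[v]$ for the residual of $v$. Theorem~\ref{thm:main} states that every sequence of Lipschitz functions $v_j\to u$ in $L^r$ obeys
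\begin{equation}\label{eq:intro}
\liminf_{j\to\infty}\ \|\res[v_j]\|_{L^p}\,\|v_j-u\|_{L^r}^{s}\ \ge\ K_s(u),\qquad s=r\Bigl(1-\frac1p\Bigr),
\end{equation}
where $K_s(u)$ is an explicit integral over the jump set of $u$. If $u$ has bounded variation, there are networks for which equality holds. Curved and interacting shocks are thus included, and so are infinitely many shocks. For the Burgers equation and $p=r=2$, the optimal product of residual and error is exactly half of the total dissipation of the entropy $u^2/2$.

Our second goal is to decide which solutions can be approximated with small residual at all, assuming only that they are bounded. Theorem~\ref{thm:kin} identifies the least limiting $L^1$ norm of the residual with the total variation of a kinetic residual of $u$. It also gives a dichotomy. If $u$ conserves every entropy, the residual can be made to vanish uniformly. Otherwise its $L^p$ norm tends to infinity, for each $p>1$ and along each approximating sequence.

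Our third goal concerns weak PINNs (wPINNs) \cite{DMM}, which measure residuals in dual norms. The modified wPINNs of \cite{CG} take the pointwise positive part of an entropy residual before applying the dual norm. Theorem~\ref{thm:wpinn} shows that this brings back the obstruction found for classical PINNs. For the moving shock test of \cite{CG}, no sequence converging to the solution has vanishing loss. We also indicate a simple remedy. Lastly, Theorem~\ref{thm:sys} shows that the exponent in \eqref{eq:intro} is the right one for all $BV$ solutions of systems with nonzero entropy production.

Section~\ref{sec:background} reviews earlier work and the origin of our tools. Section~\ref{sec:scalar} treats classical PINNs for scalar laws, starting with the standing shock. Section~\ref{sec:ext} deals with wPINNs and systems, and Section~\ref{sec:disc} discusses the scope of the results. Appendix~\ref{app:profiles} constructs the nearly optimal shock profiles, and Appendix~\ref{app:nets} passes from Lipschitz functions to networks.

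\section{Background on Residual Minimization at Shocks}\label{sec:background}
It was known before PINNs that minimizing a strong residual can miss a discontinuous solution; see the Burgers example for $L^1$ minimization in \cite{GMP}. The computations in \cite[Section~3.3 and Appendix~A]{CG} are our starting point. The same $\eps^{-1/2}$ scaling for smoothed discontinuities was obtained by Wang and Yang \cite{WY}, as discussed in \cite{OAGF}. Otmani, Azzouz, Groun and Ferrer \cite{OAGF} compute the $L^1$ and $L^2$ residuals of a planar traveling profile as functions of its width and shape, for systems and with viscosity. De Oliveira \cite{dO} carries such width laws over to a scale of Sobolev norms for the viscous Burgers equation. Esteve-Yag\"ue, Tsai and Osher \cite{ETO} study the stationary one-dimensional problem with convex flux and transonic boundary data, and prove that all minimizing sequences converge to a continuous function that is not a solution. These results concern layers of a given width or stationary problems. Here the only information on the approximation is its error, and the infimum is taken over all Lipschitz functions of space and time. Error estimates for losses built from Kruzhkov entropies, as in \cite{DMM}, address the converse question of whether a small loss implies a small error.

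Several of our tools are borrowed. The kinetic residual comes from the kinetic formulation of Lions, Perthame and Tadmor \cite{LPT}. The balance between residual and error across a layer is analogous to the Modica--Mortola argument for phase transitions \cite{MM}. Upper bounds for $BV$ limits by convolution with kernels adapted to the jump go back to Conti and De Lellis \cite{CD} and to Poliakovsky, see \cite{Pol}. For $u\in BV$, the formula for $p=1$ has the form familiar from the relaxation of functionals with linear growth \cite{DM}. Smoothing the indicator function of a subgraph and selecting a level set is a device from geometric measure theory. Related uses in sub-Riemannian settings can be found in \cite{FSS,CMPS}.

\section{Quantifying the failure of classical PINNs}\label{sec:scalar}
After fixing notation, we settle the case left open in \cite{CG} by a short computation. We then state the general result and prove its two halves.

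\subsection{Scalar Conservation Laws}
Let $D\subset\R^d$ be bounded, open and convex, and let $\Omega=(0,T)\times D\subset\R^n$ with $n=d+1$. The operators $\nabla$ and $\Div$ act on $y=(t,x)$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $p'$ for the conjugate exponent, $\Haus$ for the $d$-dimensional Hausdorff measure, and $\omega$ for the volume of the unit ball of $\R^d$. Balls $B_h(y)$ are taken in $\R^n$. For $f\in C^1(\R;\R^d)$ we consider
\begin{equation}\label{eq:claw}
u_t+\Div_x f(u)=0\quad\text{in }\Omega,
\end{equation}
and we put $A(k)=(k,f(k))$ and $a=A'$. The flux need not be convex. Given $u\in L^\infty(\Omega)$, we set $m=\|u\|_\infty$ and $\bar a=\max_{|k|\le m}|a(k)|$.

\begin{definition}[Weak Solutions and Entropies]
A function $u\in L^\infty(\Omega)$ is a \emph{weak solution} if $\Div A(u)=0$ in distributions. For a bounded Borel function $\beta$ with compact support, let
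\[
Q_\beta(k)=\int_{-\infty}^k\beta(k')\,a(k')\dd k'.
\]
The components of $Q_\beta$ are an entropy with derivative $\beta$ and its entropy flux. We say that $u$ \emph{conserves every entropy} if $\Div Q_\beta(u)=0$ for all $\beta\in C_c(\R)$.
\end{definition}

\begin{definition}[Jump Set]
A point $y\in\Omega$ belongs to the \emph{jump set} $J$ of $u$ if there are states $u^-\ne u^+$ and a unit vector $\nu$ such that $u(y+h\,\cdot)\to U_y$ in $L^1_{\mathrm{loc}}(\R^n)$ as $h\downarrow0$, where $U_y(\xi)=u^\pm$ for $\pm\,\xi\cdot\nu>0$. For scalar $u$ we orient $\nu$ so that $u^-<u^+$.
\end{definition}

We use the following known facts. They also hold for vector-valued $u$.
\begin{enumerate}
\item[(J1)] The set $J$ is Borel, and $u^\pm,\nu$ can be chosen Borel on $J$ \cite[Proposition~3.69]{AFP}. For every locally integrable $u$, the set $J$ is covered by countably many $C^1$ hypersurfaces up to an $\Haus$-null set \cite{DN}.
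\item[(J2)] Let $u\in BV$. On $J$ we have $|Du|=|u^+-u^-|\Haus$. At $|Du|$-a.e.\ $z\notin J$, the functions $u(z+\eps\,\cdot)$ converge in $L^1_{\mathrm{loc}}$ to a constant. At $\Haus$-a.e.\ $z\in J$, the measures $\eps^{-d}|Du|(z+\eps\,\cdot)$ converge locally weakly$^*$ to $|u^+-u^-|\Haus$ restricted to $\nu^\perp$. See \cite[Lemma~3.76, Theorem~3.78 and Section~2.9]{AFP}.
\item[(J3)] If $u\in BV\cap L^\infty$ is a weak solution and $Q$ is a $C^1$ entropy--entropy flux pair, then $\Div Q(u)$ is the measure $(Q(u^+)-Q(u^-))\cdot\nu\,\Haus$ on $J$. Indeed, by the chain rule \cite[Theorem~3.96]{AFP}, the diffuse part of $\Div Q(u)$ is the derivative of the entropy times the diffuse part of $\Div A(u)$, and the latter vanishes.
\end{enumerate}
Entropy solutions of the Cauchy problem with data in $BV\cap L^\infty$ belong to $BV(\Omega)$ \cite[Chapter~6]{Daf}.

\subsection{Classical PINNs}
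The residual of a Lipschitz function $v$ on $\Omega$ is
\[
\res[v]=v_t+\Div_xf(v)=a(v)\cdot\nabla v .
\]
It satisfies
\begin{equation}\label{eq:chain}
\Div Q_\beta(v)=\beta(v)\res[v].
\end{equation}
For continuous $\beta$ this is the chain rule. Its distributional form is preserved under bounded pointwise limits of functions $\beta$ with a common compact support, so it holds for Borel $\beta$ too.

\begin{definition}[Least Residual]
For $1\le p\le\infty$, $1\le r<\infty$ and $\delta>0$, let
\[
\Min_{p,r}(u;\delta)=\inf\bigl\{\|\res[v]\|_p:\ v\text{ Lipschitz on }\Omega,\ \|v-u\|_r<\delta\bigr\}.
\]
\end{definition}

Feed-forward networks with a locally Lipschitz activation function are admissible here, whatever their size. Conversely, nothing is lost by restricting to networks.

\begin{lemma}\label{lem:nets}
Fix a smooth activation function that is not a polynomial. For every Lipschitz $v$, $1\le p\le\infty$ and $\gamma>0$, there is a network $u_\theta$ with one hidden layer such that $\|u_\theta-v\|_\infty<\gamma$ and $\|\res[u_\theta]\|_p<\|\res[v]\|_p+\gamma$.
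\end{lemma}

The proof is in Appendix~\ref{app:nets}. All approximations constructed in this section may therefore be taken to be networks.

\subsection{The Standing Shock}
Let $d=1$ and $f(k)=k^2/2$, and consider the shock $u=-\sgn x$. The argument of \cite{CG} splits the layer at a zero of the approximation, which requires control of how that zero moves. Identity \eqref{eq:chain} lets us split according to the value of the approximation instead.

\begin{proposition}\label{prop:standing}
Let $0<\eps<1$ and $[-\eps,\eps]\subset D$. Suppose that $v$ is Lipschitz, with $v(t,-\eps)\ge1-\eps$ and $v(t,\eps)\le-1+\eps$ for all $t$. Then, for $1\le p\le\infty$,
\[
\|\res[v]\|_p\ge(2\eps T)^{-1/p'}\bigl(T(1-\eps)^2-2\eps(1-\eps)\bigr).
\]
\end{proposition}

\begin{proof}
Let $c=1-\eps$ and $\beta(k)=-\sgn(k)\mathbf 1_{\{|k|<c\}}$. Up to constants, $Q_\beta=(\eta,q)$ with $\eta(k)=-\min(|k|,c)$ and $q(k)=-\frac12\sgn(k)\min(|k|,c)^2$. Integrating \eqref{eq:chain} over the layer gives
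\[
\int_0^T\!\!\int_{-\eps}^{\eps}|\res[v]|\dd x\dd t
\ge\int_{-\eps}^{\eps}\bigl[\eta(v)\bigr]_{t=0}^{t=T}\dd x+\int_0^T\bigl[q(v)\bigr]_{x=-\eps}^{x=\eps}\dd t
\ge-2\eps c+Tc^2 .
\]
H\"older's inequality on the layer completes the proof.
\end{proof}

This covers all the time-dependent approximations asked about in \cite{CG}. It still assumes pointwise information at the edges of a layer, which a small error does not provide. The general result needs no such information.

\subsection{Residual versus Error}
For $s\ge0$, states $u^-\le u^+$ and a unit vector $\nu$, define
\begin{equation}\label{eq:kappa}
\kappa_s(u^-,u^+,\nu)=\int_{u^-}^{u^+}|a(k)\cdot\nu|\,\min(k-u^-,u^+-k)^s\dd k,
\qquad K_s(u)=\int_J\kappa_s\dd\Haus .
\end{equation}
The density $\kappa_s$ vanishes exactly when $A\cdot\nu$ is constant between the two states, that is, at contact discontinuities.

\begin{theorem}\label{thm:main}
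Let $u\in L^\infty(\Omega)$ be a weak solution of \eqref{eq:claw}. Let $1\le p\le\infty$, $1\le r<\infty$ and $s=r/p'$.
\begin{enumerate}
\item[(i)] Every sequence of Lipschitz functions $v_j\to u$ in $L^r(\Omega)$ satisfies
\[
\liminf_{j\to\infty}\|\res[v_j]\|_p\,\|v_j-u\|_r^s\ge K_s(u).
\]
\item[(ii)] If $u\in BV(\Omega)$, then $K_s(u)<\infty$ and
\[
\lim_{\delta\downarrow0}\delta^s\Min_{p,r}(u;\delta)=K_s(u).
\]
\end{enumerate}
\end{theorem}

The sequence in (i) need not be uniformly bounded. Part (i) implies $\liminf\delta^s\Min_{p,r}\ge K_s(u)$, and $K_s(u)\le\bar a\,m^s|Du|(\Omega)$ by (J2). So for (ii) only the upper bound remains. We prove it for $p>1$ in Section~\ref{sec:upper} and for $p=1$ in Section~\ref{sec:kin}.

\begin{remark}
Along a Burgers shock of strength $\Delta(t)$,
\[
\kappa_s\dd\Haus=\frac{2\,(\Delta/2)^{s+2}}{(s+1)(s+2)}\dd t .
\]
For $s=0$ this is $\Delta^2/4$, the value computed in \cite{OAGF} for the hyperbolic tangent profile. For $p=r=2$ it is $\Delta^3/24$, while the entropy $u^2/2$ is dissipated at the rate $\Delta^3/12$. For the standing shock we obtain the sharp bound $\liminf\|\res[v_j]\|_2\|v_j-u\|_2\ge T/3$.
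\end{remark}

\begin{remark}
The residual term slows convergence even when the exact solution is supplied as training data. Let $u\in BV$ with $K=K_1(u)>0$. As $\lambda\to\infty$,
\[
\inf_v\bigl(\|\res[v]\|_2^2+\lambda\|v-u\|_2^2\bigr)=(2K+o(1))\sqrt\lambda .
\]
The upper bound is (ii) with $\delta^2=K/\sqrt\lambda$. It forces almost minimizers $v_\lambda$, up to $o(\sqrt\lambda)$, to converge to $u$. Put $X=\lambda^{-1/4}\|\res[v_\lambda]\|_2$ and $Y=\lambda^{1/4}\|v_\lambda-u\|_2$. Then $\limsup(X^2+Y^2)\le2K\le\liminf2XY$ by (i), so $X,Y\to\sqrt K$. In particular, the error is asymptotic to $\sqrt K\,\lambda^{-1/4}$.
\end{remark}

\subsection{The Lower Bound}\label{sec:lower}
We test \eqref{eq:chain} on balls centered on the jump set, whose radius is a large multiple of $e_j=\|v_j-u\|_r^r$, and average over the centers. We may assume $e_j>0$, since otherwise $J$ is empty.

Let $\Sigma\subset J$ be a finite union of disjoint compact sets, each contained in a $C^1$ hypersurface. By (J1), the integral of a nonnegative Borel function over $J$ is the supremum of its integrals over such sets. We have $\Haus(\Sigma)<\infty$ and
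\begin{equation}\label{eq:density}
\limsup_{h\downarrow0}\ \sup_{z\in\R^n}h^{-d}\,\Haus(\Sigma\cap B_h(z))\le\omega .
\end{equation}
Indeed, a small ball meets only one piece of $\Sigma$, and the intersection lies in a graph of uniformly small slope over a $d$-dimensional ball of radius $h$.

Fix $\Lambda\ge1$ and put $h_j=\Lambda e_j$. For large $j$, the balls $B_{h_j}(y)$ with $y\in\Sigma$ lie in $\Omega$. On the set of pairs $(y,z)$ with $y\in\Sigma$ and $z\in B_{h_j}(y)$, define
\[
\mathrm d\pi_j=h_j^{-d}\dd z\dd\Haus(y),\qquad E_j(y,z)=v_j(z)-U_y(z-y).
\]
The mass of $\pi_j$ is $|B_1|\Haus(\Sigma)h_j$. By Fubini's theorem and \eqref{eq:density}, functions $g$ of $z$ alone satisfy
\begin{equation}\label{eq:transfer}
\|g\|_{L^p(\pi_j)}\le(\omega+o(1))^{1/p}\|g\|_p,\qquad1\le p\le\infty,
\end{equation}
with $o(1)$ independent of $g$. Since $u$ is bounded, the definition of $J$ and dominated convergence give
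\[
\int|u(z)-U_y(z-y)|^r\dd\pi_j=h_j\int_\Sigma\int_{B_1}|u(y+h_j\xi)-U_y(\xi)|^r\dd\xi\dd\Haus(y)=o(e_j).
\]
Together with \eqref{eq:transfer} for $g=v_j-u$, this yields
\begin{equation}\label{eq:E}
\|E_j\|_{L^r(\pi_j)}^r\le(\omega+o(1))\,e_j .
\end{equation}

Let $\varphi\in C_c^\infty(B_1)$ be radial with $0\le\varphi\le1$, and let $c_\varphi$ be its integral over a hyperplane through the origin. The number $c_\varphi$ can be made arbitrarily close to $\omega$. The next lemma, like the preceding estimates, is also valid for vector-valued functions.

\begin{lemma}\label{lem:local}
Let $\beta_y$ and $Q_y$ be Borel in $y\in\Sigma$, with $Q_y$ Lipschitz uniformly in $y$, and suppose that $\Div Q_y(v_j)=\beta_y(v_j)\res[v_j]$ for each fixed $y$. Then, for all large $j$,
\[
c_\varphi\int_\Sigma\bigl|(Q_y(u^+)-Q_y(u^-))\cdot\nu\bigr|\dd\Haus
\le\int|\beta_y(v_j(z))|\,|\res[v_j](z)|\dd\pi_j+C\Lambda^{-1/r},
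\]
where $C$ is independent of $j$ and $\Lambda$.
\end{lemma}

\begin{proof}
For $y\in\Sigma$, integration by parts gives
\[
h_j^{-d}\int\varphi\Bigl(\frac{z-y}{h_j}\Bigr)\beta_y(v_j)\res[v_j]\dd z
=-h_j^{-n}\int\nabla\varphi\Bigl(\frac{z-y}{h_j}\Bigr)\cdot Q_y(v_j(z))\dd z .
\]
If $v_j(z)$ is replaced by $U_y(z-y)$, the right-hand side becomes $c_\varphi(Q_y(u^+)-Q_y(u^-))\cdot\nu$. The absolute error of this replacement, integrated over $\Sigma$, is at most
\[
Ch_j^{-1}\|E_j\|_{L^1(\pi_j)}\le Ch_j^{-1}h_j^{1-1/r}e_j^{1/r}=C\Lambda^{-1/r},
\]
by H\"older's inequality and \eqref{eq:E}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
With $u^\pm$ and $\nu$ evaluated at $y$, choose
\[
\beta_y(k)=\sgn(a(k)\cdot\nu)\,\min(k-u^-,u^+-k)^s\quad\text{for }u^-<k<u^+,
\]
and $\beta_y(k)=0$ otherwise. Let $Q_y=Q_{\beta_y}$. These functions are Lipschitz on $\R$ uniformly in $y$, and $(Q_y(u^+)-Q_y(u^-))\cdot\nu=\kappa_s$. Because $U_y$ takes only the values $u^\pm$, we have $|\beta_y(v_j(z))|\le|E_j(y,z)|^s$, where the right-hand side is read as $1$ if $s=0$. H\"older's inequality, \eqref{eq:transfer} and \eqref{eq:E} give
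\[
\int|E_j|^s|\res[v_j]|\dd\pi_j\le\|\res[v_j]\|_{L^p(\pi_j)}\|E_j\|_{L^r(\pi_j)}^s
\le(\omega+o(1))\|\res[v_j]\|_p\|v_j-u\|_r^s .
\]
Hence, by Lemma~\ref{lem:local},
\[
c_\varphi\int_\Sigma\kappa_s\dd\Haus\le\omega\liminf_{j\to\infty}\|\res[v_j]\|_p\|v_j-u\|_r^s+C\Lambda^{-1/r}.
\]
Let $\Lambda\to\infty$, then let $c_\varphi\to\omega$, and finally take the supremum over $\Sigma$.
\end{proof}

\subsection{The Upper Bound}\label{sec:upper}
Let $1<p\le\infty$. We mollify $u$ with a kernel that depends on the local jump. A \emph{kernel} is a nonnegative $\rho\in C_c^\infty(\R^n)$ with integral one, and $\rho_\eps=\eps^{-n}\rho(\cdot/\eps)$. Let $\mathcal B$ be the compact set of triples $b=(b^-,b^+,\nu)$ with $-m\le b^-\le b^+\le m$ and $|\nu|=1$. Write $\Delta=b^+-b^-$, and let $S_b(\tau)=b^\pm$ for $\pm\tau>0$. Convolution of $S_b(\xi\cdot\nu)$ with $\rho$ gives $V_{\rho,b}(\xi\cdot\nu)$, where
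\[
V_{\rho,b}(\tau)=b^-+\Delta\int_{\{\xi\cdot\nu<\tau\}}\rho(\xi)\dd\xi .
\]
Given $\gamma>0$, we call $\rho$ \emph{good for $b$} if $V=V_{\rho,b}$ satisfies
\begin{equation}\label{eq:good}
\begin{aligned}
\int_\R|V-S_b|^r\dd\tau&\le\kappa_s(b)+\gamma\Delta,\\
\int_\R|(a(V)\cdot\nu)V'|^p\dd\tau&\le\kappa_s(b)+\gamma\Delta&&\text{if }p<\infty,\\
\max_\R|(a(V)\cdot\nu)V'|&<1&&\text{if }p=\infty .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:kernels}
For every $\gamma>0$ there are finitely many kernels $\rho^0,\dots,\rho^I$, with $\rho^0$ supported in $B_{\gamma/2}$, such that the Borel sets $\{b:\rho^i\text{ is good for }b\}$ cover $\mathcal B$.
\end{lemma}

This one-dimensional statement is proved in Appendix~\ref{app:profiles}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) for $p>1$]
Extend $u$ to a function in $BV(\R^n)$ with $|Du|(\partial\Omega)=0$ \cite[Proposition~3.21]{AFP}, and truncate it so that $|u|\le m$. In this proof $J$ is the jump set of the extension, $b(z)=(u^-,u^+,\nu)(z)$, and $K=\int_{J\cap\Omega}\kappa_s\dd\Haus$. Fix $\gamma>0$ and take the kernels of Lemma~\ref{lem:kernels}.

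\emph{Step 1: the approximation.}
Partition $\R^n$ into Borel sets $P_0,\dots,P_I$ such that $\R^n\setminus J\subset P_0$ and $\rho^i$ is good for $b(z)$ whenever $z\in J\cap P_i$. Given $\gamma'>0$, choose compact sets $F_i\subset P_i$ whose union $F$ satisfies $|Du|(\R^n\setminus F)<\gamma'$. Choose smooth functions $\zeta_i\ge0$ with bounded gradients such that $\sum_i\zeta_i=1$ and $\zeta_i=1$ near $F_i$. Set
\[
u^i_\eps=\rho^i_\eps*u,\qquad v_\eps=\sum_{i=0}^I\zeta_i\,u^i_\eps .
\]
Then $|v_\eps|\le m$. Let all kernels be supported in $B_{L_0}$, put $L=L_0+\bar am$, and define
\[
\mu_\eps(y)=\eps^{-d}|Du|(B_{L\eps}(y)),\qquad
O_\eps(y)=\eps^{-n}\inf_{c\in\R}\int_{B_{L\eps}(y)}|u-c|\dd z .
\]
In what follows, constants $C$ may depend on the kernels, but not on $\gamma'$, the $\zeta_i$ or $\eps$. The Poincar\'e inequality and the bound on $u$ give $O_\eps\le C\min(1,\mu_\eps)$. Once $\eps\max_i\|\nabla\zeta_i\|_{L^\infty}\le1$, we also have
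\begin{equation}\label{eq:osc}
\eps|\nabla v_\eps(y')|+|v_\eps(y')-u^0_\eps(y')|\le CO_\eps(y)\qquad\text{for }|y'-y|\le\bar am\eps .
\end{equation}
Indeed, the left-hand side is at most $C\eps^{-n}\int_{B_{L\eps}(y)}|u|$, and it does not change if a constant is subtracted from $u$.

We shall estimate the integrals of two densities. The first is $G^1_\eps=|v_\eps-u^0_\eps|^r$. For $p<\infty$ the second is $G^2_\eps=|\eps\res[v_\eps]|^p$. For $p=\infty$ we let
\[
Z_\eps=\{y\in\R^n:\eps|\res[v_\eps](y)|>1\},\qquad G^2_\eps=\mathbf 1_{\{\dist(\cdot,Z_\eps)<\bar am\eps\}} .
\]
In the latter case $G^2_\eps(y)=1$ forces $O_\eps(y)\ge1/C$, by \eqref{eq:osc}. Thus in all cases
\begin{equation}\label{eq:Gbound}
G^1_\eps\le C\mu_\eps,\qquad G^2_\eps\le CO_\eps^{\min(p,2)-1}\mu_\eps\le C\mu_\eps .
\end{equation}

\emph{Step 2: reduction to points of $|Du|$.}
Let $G_\eps$ be either density. With the convention $0/0=0$, Fubini's theorem gives
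\begin{equation}\label{eq:fubini}
\frac1\eps\int_\Omega G_\eps\dd y=\int_{\R^n}W_\eps\dd|Du|,\qquad
W_\eps(z)=\int_{B_L}\Bigl(\mathbf 1_\Omega\frac{G_\eps}{\mu_\eps}\Bigr)(z+\eps\xi)\dd\xi .
\end{equation}
By \eqref{eq:Gbound}, $0\le W_\eps\le C$. So $\R^n\setminus F$ contributes at most $C\gamma'$, and we fix $\gamma'$ so that $C\gamma'\le\gamma$. Outside $\overline\Omega$ we have $W_\eps\to0$, and $\partial\Omega$ is a null set. It remains to find the limit of $W_\eps$ at $|Du|$-a.e.\ $z\in F\cap\Omega$.

Suppose first that $z\notin J$, so that $z\in F_0$. Then $G^1_\eps=0$ near $z$. By (J2) we may assume that $O_\eps(z+\eps\xi)\to0$ uniformly for $\xi\in B_L$. Hence \eqref{eq:Gbound} shows that $W_\eps(z)\to0$ for both densities.

Suppose next that $z\in J\cap F_i$, and let $b=b(z)$, $V=V_{\rho^i,b}$ and $V_0=V_{\rho^0,b}$. As functions of $\xi$,
\[
v_\eps(z+\eps\xi)\to V(\xi\cdot\nu),\qquad u^0_\eps(z+\eps\xi)\to V_0(\xi\cdot\nu)\qquad\text{in }C^1_{\mathrm{loc}}(\R^n).
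\]
Therefore $G_\eps(z+\eps\xi)\to g(\xi\cdot\nu)$. For $G^1_\eps$ the limit is $g=|V-V_0|^r$. For $G^2_\eps$ it is $g=|(a(V)\cdot\nu)V'|^p$ if $p<\infty$, and $g=0$ if $p=\infty$, by the strict inequality in \eqref{eq:good}. By (J2) we may assume that, for all $\xi\in B_L$,
\[
\mu_\eps(z+\eps\xi)\to\Delta\,\omega\,(L^2-\tau^2)^{d/2}>0,\qquad\tau=\xi\cdot\nu .
\]
The factor $\omega(L^2-\tau^2)^{d/2}$ is also the area of the slice of $B_L$ at height $\tau$. So dominated convergence gives
\[
W_\eps(z)\to\frac1\Delta\int_{-L}^Lg(\tau)\dd\tau .
\]

\emph{Step 3: the estimates.}
Let $c_r=r(2m)^{r-1}$, the Lipschitz constant of $|\cdot|^r$ on $[-2m,2m]$. Since $\rho^0$ is supported in $B_{\gamma/2}$,
\[
\int_\R|V_0-S_b|\dd\tau\le\gamma\Delta,\qquad\|u^0_\eps-u\|_1\le\gamma\eps|Du|(\R^n).
\]
In particular $\int|V-V_0|^r\le\kappa_s(b)+(1+c_r)\gamma\Delta$. Moreover $|v_\eps-u|^r\le G^1_\eps+c_r|u^0_\eps-u|$. We now pass to the limit in \eqref{eq:fubini}, using dominated convergence on $F$ and $|Du|=\Delta\Haus$ on $J$. With a constant $C_u$ depending only on $u$ and $r$, we find
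\begin{align}
\limsup_{\eps\downarrow0}\eps^{-1}\|v_\eps-u\|_r^r&\le K+C_u\gamma,\label{eq:up1}\\
\limsup_{\eps\downarrow0}\eps^{p-1}\|\res[v_\eps]\|_p^p&\le K+C_u\gamma&&\text{if }p<\infty,\label{eq:up2}\\
\limsup_{\eps\downarrow0}\eps^{-1}\bigl|\Omega\cap\{G^2_\eps=1\}\bigr|&\le\gamma&&\text{if }p=\infty .\label{eq:up3}
\end{align}

\emph{Step 4: removing the exceptional set for $p=\infty$.}
If $Z_\eps$ is not empty, let $\phi_\eps=\dist(\cdot,Z_\eps)/(\bar a\eps)$ and replace $v_\eps$ by
\[
\tilde v_\eps=\max\bigl(-\phi_\eps,\min(v_\eps,\phi_\eps)\bigr).
\]
This function is Lipschitz and bounded by $m$. Gradients of Lipschitz functions agree a.e.\ on the set where the functions agree. On $\{\tilde v_\eps=\pm\phi_\eps\}$, which contains $Z_\eps$, we therefore have $|\res[\tilde v_\eps]|\le\bar a|\nabla\phi_\eps|\le1/\eps$ a.e. Elsewhere $\tilde v_\eps=v_\eps$, and the same bound holds by the definition of $Z_\eps$. Thus $\|\res[\tilde v_\eps]\|_\infty\le1/\eps$. Also $\tilde v_\eps=v_\eps$ wherever $G^2_\eps=0$, because $\phi_\eps\ge m$ there. By \eqref{eq:up3}, estimate \eqref{eq:up1} holds for $\tilde v_\eps$ after $C_u$ is increased by $(2m)^r$.

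\emph{Step 5: conclusion.}
Let $K'=K+(C_u+1)\gamma$ and $\eps=\delta^r/K'$. For small $\delta$ the function just constructed has $L^r$ error less than $\delta$, and the $L^p$ norm of its residual is at most $\eps^{-1/p'}(K')^{1/p}=K'\delta^{-s}$. Since $\gamma$ was arbitrary, $\limsup\delta^s\Min_{p,r}(u;\delta)\le K$.
\end{proof}

\subsection{The $L^1$ Norm and Bounded Solutions}\label{sec:kin}
For $p=1$ the answer can be given without any regularity of $u$.

\begin{definition}[Kinetic Residual]
For $u\in L^\infty(\Omega)$ let $\chi_u(y,k)=\mathbf 1_{\{k<u(y)\}}$. The \emph{kinetic residual} of $u$ is the distribution $\kin[u]=a(k)\cdot\nabla_y\chi_u$ on $\Omega\times\R$, that is,
\[
\langle\kin[u],\Phi\rangle=-\int_\Omega\int_{-\infty}^{u(y)}a(k)\cdot\nabla_y\Phi(y,k)\dd k\dd y .
\]
We allow all $\Phi\in C_c(\Omega\times\R)$ with continuous $\nabla_y\Phi$. The total variation $\|\kin[u]\|\in[0,\infty]$ is the supremum of $\langle\kin[u],\Phi\rangle$ over $|\Phi|\le1$.
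\end{definition}

For $\Phi=\varphi(y)\beta(k)$ we have $\langle\kin[u],\Phi\rangle=\langle\Div Q_\beta(u),\varphi\rangle$, and sums of such products are dense among the test functions. Thus $\kin[u]=0$ if and only if $u$ conserves every entropy. In the same way, \eqref{eq:chain} and (J3) give
\begin{align}
\langle\kin[v],\Phi\rangle&=\int_\Omega\Phi(y,v(y))\res[v](y)\dd y&&\text{for Lipschitz }v,\label{eq:kinLip}\\
\langle\kin[u],\Phi\rangle&=\int_J\int_{u^-}^{u^+}\Phi(y,k)\,a(k)\cdot\nu\dd k\dd\Haus(y)&&\text{for weak solutions }u\in BV.\label{eq:kinBV}
\end{align}
The definition shows that $|\langle\kin[v]-\kin[u],\Phi\rangle|\le C_\Phi\|v-u\|_1$. Hence, for Lipschitz functions $v_j\to u$ in $L^1(\Omega)$,
\begin{equation}\label{eq:kinlim}
\int_\Omega\Phi(y,v_j)\res[v_j]\dd y\to\langle\kin[u],\Phi\rangle .
\end{equation}

\begin{theorem}\label{thm:kin}
Let $u\in L^\infty(\Omega)$.
\begin{enumerate}
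\item[(i)] Every sequence of Lipschitz functions $v_j\to u$ in $L^1(\Omega)$ satisfies $\liminf\|\res[v_j]\|_1\ge\|\kin[u]\|$. There is a uniformly bounded sequence of smooth functions $v_j\to u$ in $L^1(\Omega)$ with $\|\res[v_j]\|_1\to\|\kin[u]\|$.
\item[(ii)] If $u$ conserves every entropy, this sequence can be chosen with $\|\res[v_j]\|_\infty\to0$.
\item[(iii)] If $u$ is a weak solution that does not conserve every entropy, then $\|\res[v_j]\|_p\to\infty$ for every $p>1$ and every sequence of Lipschitz functions $v_j\to u$ in $L^1(\Omega)$.
\end{enumerate}
\end{theorem}

For a weak solution in $BV$, \eqref{eq:kinBV} gives $\|\kin[u]\|=K_0(u)$. The bounded sequence in (i) converges in every $L^r$ with $r<\infty$. So (i) completes the proof of Theorem~\ref{thm:main}.

\begin{proof}
(i) The lower bound follows from \eqref{eq:kinlim}. For the construction we may assume $\|\kin[u]\|<\infty$. Translate coordinates so that $0\in\Omega$. For $0<\lambda<1$, the function $u^\lambda(y)=u(\lambda y)$ is defined on $\lambda^{-1}\Omega$, which contains $\overline\Omega$ by convexity. Its kinetic residual on this larger domain has total variation $\lambda^{-d}\|\kin[u]\|$. Let $\rho_h$ and $\varrho_\tau$ be nonnegative mollifiers in $y$ and $k$, of radii $h<\dist(\Omega,\partial(\lambda^{-1}\Omega))$ and $\tau<1$. For $\alpha>0$ put
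\[
\psi(y,k)=\bigl((\rho_h\otimes\varrho_\tau)*\chi_{u^\lambda}\bigr)(y,k)-\alpha k .
\]
This function is smooth near $\overline\Omega\times\R$. It satisfies $\partial_k\psi\le-\alpha$, $\psi(y,-m-1)>1$ and $\psi(y,m+1)<0$. For each level $\ell\in(0,1)$, the equation $\psi(y,v_\ell(y))=\ell$ therefore defines a smooth function with $|v_\ell|<m+1$. Differentiating the equation gives
\begin{equation}\label{eq:levelres}
\res[v_\ell](y)=\frac{a(k)\cdot\nabla_y\psi(y,k)}{|\partial_k\psi(y,k)|}\quad\text{at }k=v_\ell(y).
\end{equation}
The numerator equals $(\rho_h\otimes\varrho_\tau)*\kin[u^\lambda]+\vartheta$, with the commutator
\[
\vartheta(y,k)=\int\varrho_\tau(k-k')\,(a(k)-a(k'))\cdot\nabla_y(\rho_h*\chi_{u^\lambda})(y,k')\dd k' .
\]
The gradient in this integral is bounded by $C/h$ and vanishes for $|k'|>m$. Since $a$ is continuous, $\vartheta\to0$ uniformly as $\tau\to0$ with $h$ fixed.

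Let $\Omega'=\Omega\times(-m-1,m+1)$. The substitution $\ell=\psi(y,k)$ in \eqref{eq:levelres} gives
\begin{equation}\label{eq:avg1}
\int_0^1\|\res[v_\ell]\|_1\dd\ell\le\|a\cdot\nabla_y\psi\|_{L^1(\Omega')}\le\lambda^{-d}\|\kin[u]\|+\|\vartheta\|_{L^1(\Omega')}.
\end{equation}
Furthermore $|v_\ell-u|=\int_{-m-1}^{m+1}|\mathbf 1_{\{\psi>\ell\}}-\chi_u|\dd k$. As $\chi_u$ takes only the values $0$ and $1$, we have $\int_0^1|\mathbf 1_{\{\psi>\ell\}}-\chi_u|\dd\ell\le|\psi-\chi_u|$. Hence
\begin{equation}\label{eq:avg2}
\int_0^1\|v_\ell-u\|_1\dd\ell\le\|\psi-\chi_u\|_{L^1(\Omega')}.
\end{equation}
Given $\gamma>0$, choose $\lambda$ close to $1$, then $h$ and $\alpha$ small, and then $\tau$ small. We can make \eqref{eq:avg1} at most $\|\kin[u]\|+\gamma$ and \eqref{eq:avg2} at most $\gamma^2$. Some level $\ell$ then satisfies
\[
\|\res[v_\ell]\|_1+\gamma^{-1}\|v_\ell-u\|_1\le\|\kin[u]\|+2\gamma .
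\]
Letting $\gamma\to0$ gives the required sequence.

(ii) If $\kin[u]=0$, then \eqref{eq:levelres} gives $|\res[v_\ell]|\le\sup|\vartheta|/\alpha$ for every $\ell$. Since $\tau$ is chosen last, this can be made smaller than $\gamma$.

(iii) It suffices to treat $p<\infty$. If the claim fails, then $\res[v_j]\rightharpoonup g$ in $L^p$ along a subsequence. Since $\Phi(\cdot,v_j)\to\Phi(\cdot,u)$ in $L^{p'}$, \eqref{eq:kinlim} gives $\langle\kin[u],\Phi\rangle=\int_\Omega\Phi(y,u)g\dd y$. Take $\Phi=\varphi(y)\beta(k)$ with $\beta=1$ on $[-m,m]$. This shows $g=\Div A(u)=0$. Hence $\kin[u]=0$, a contradiction.
\end{proof}

For a linear flux every weak solution conserves every entropy. Part (ii) thus confirms the expectation, expressed in \cite{CG}, that discontinuities are no obstacle to small residuals in the linear case.

\section{Modified wPINNs and Systems}\label{sec:ext}
\subsection{The Entropy Loss}
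Let $d=1$ and $1<p<\infty$. Let $f\in C^2$ and $\eta\in C^1$ be strictly convex, and let $q'=\eta'f'$. We give $W^{1,p'}_0(D)$ the norm $\|\partial_x\cdot\|_{L^{p'}}$ and $W^{-1,p}(D)$ the dual norm. The interior loss of the modified wPINNs \cite[Section~4.1]{CG} is the sum of the squared $L^2(0,T;W^{-1,p}(D))$ norm of $\res[v]$ and
\[
\Loss_{\mathrm{ent}}(v)=\int_0^T\bigl\|(\eta(v)_t+q(v)_x)_+\bigr\|_{W^{-1,p}(D)}^2\dd t .
\]
A dual norm can be small at a shock because contributions of opposite sign cancel across the layer. Taking the positive part first prevents this cancellation.

\begin{theorem}\label{thm:wpinn}
Let $u\in BV(\Omega)\cap L^\infty(\Omega)$ be a weak solution with a shock along a Lipschitz curve $x=X(t)\in D$, $t_1<t<t_2$, with left and right states $u_L(t)>u_R(t)$. Put
\[
\Gamma(t)=\int_{u_R(t)}^{u_L(t)}\bigl(\eta'(k)\,(X'(t)-f'(k))\bigr)_+\dd k .
\]
Then every sequence of Lipschitz functions $v_j\to u$ in $L^1(\Omega)$ satisfies
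\[
\liminf_{j\to\infty}\Loss_{\mathrm{ent}}(v_j)\ge\int_{t_1}^{t_2}\Gamma(t)^2\,\|\delta_{X(t)}\|_{W^{-1,p}(D)}^2\dd t,
\]
where $\delta_x$ is the Dirac measure at $x$. For a.e.\ $t$, we have $\Gamma(t)=0$ if and only if $\eta$ has a minimum point $k_0$ and $X'(t)=f'(k_0)$.
\end{theorem}

\begin{proof}
Let $\varphi\in C_c^\infty(\Omega)$ be nonnegative, and let $\zeta\in C_c^\infty(\Omega\times\R)$ with $0\le\zeta\le1$. By \eqref{eq:kinlim},
\[
\int_\Omega\varphi\,(\eta'(v_j)\res[v_j])_+\dd y\ge\int_\Omega\varphi\,\zeta(y,v_j)\,\eta'(v_j)\res[v_j]\dd y\to\langle\kin[u],\varphi\zeta\eta'\rangle .
\]
By \eqref{eq:kinBV}, the supremum of the limit over $\zeta$ is $\int_J\varphi\int_{u^-}^{u^+}(\eta'(k)\,a(k)\cdot\nu)_+\dd k\dd\Haus$. On the shock curve $\nu$ points to the left, so $a(k)\cdot\nu\dd\Haus=(X'-f'(k))\dd t$. With $\mathcal V=L^2(0,T;W_0^{1,p'}(D))$ it follows that
\[
\int_{t_1}^{t_2}\Gamma(t)\varphi(t,X(t))\dd t\le\|\varphi\|_{\mathcal V}\,\liminf_{j\to\infty}\Loss_{\mathrm{ent}}(v_j)^{1/2}.
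\]
By density this holds for all nonnegative $\varphi\in\mathcal V$. Replacing $\varphi$ by $|\varphi|$, which has the same norm, extends it to all of $\mathcal V$. The squared norm of the functional on the left is $\int\Gamma^2\|\delta_X\|^2_{W^{-1,p}}\dd t$, which proves the bound.

By the Rankine--Hugoniot condition, for a.e.\ $t$ there is a unique $k_*\in(u_R,u_L)$ with $f'(k_*)=X'$. The function $X'-f'$ is positive below $k_*$ and negative above it. Since $\eta'$ is continuous and increasing, the product $\eta'(X'-f')$ is nowhere positive on $(u_R,u_L)$ exactly when $\eta'(k_*)=0$.
\end{proof}

For the Burgers equation with $\eta(k)=k^2/2$, as used in \cite{CG}, only standing shocks escape the bound. The moving shock test of that paper has $\Omega=(0,\frac12)\times(-1,1)$, $u_L=1$, $u_R=0$, $X(t)=t/2$ and $p=2$. Here $\Gamma=\int_0^{1/2}k(\frac12-k)\dd k=\frac1{48}$ and $\|\delta_x\|^2_{W^{-1,2}}=\frac12(1-x^2)$. Every sequence converging to the solution therefore has
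\[
\liminf_{j\to\infty}\Loss_{\mathrm{ent}}(v_j)\ge\frac1{48^2}\cdot\frac{47}{192}>10^{-4}.
\]

\begin{remark}
The obstruction disappears if the sign condition is placed on the test function, as in the original wPINNs \cite{DMM}. For $p=2$ and $\eta\in C^2$, consider
\[
\widetilde\Loss_{\mathrm{ent}}(v)=\int_0^T\Bigl(\sup_{\xi\ge0,\ \|\xi\|_{W^{1,2}_0}\le1}\int_D(\eta(v)_t+q(v)_x)\,\xi\dd x\Bigr)^2\dd t .
\]
Let $u$ be the entropy solution for bounded initial data on $\R$, and let $v^\eps$ solve $v_t+f(v)_x=\eps v_{xx}$ with mollified data. It is classical that the $v^\eps$ are uniformly bounded, converge to $u$ in $L^1(\Omega)$, and satisfy $\eps\|v^\eps_x\|_2^2\le C$; see \cite{Daf}. We have $\res[v^\eps]=\eps v^\eps_{xx}$ and $\eta(v^\eps)_t+q(v^\eps)_x\le\eps\,\eta(v^\eps)_{xx}$. One integration by parts then bounds both the weak residual loss and $\widetilde\Loss_{\mathrm{ent}}(v^\eps)$ by $C\eps^2\|v^\eps_x\|_2^2\le C\eps$.
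\end{remark}

\subsection{Extension to Systems}
Now let \eqref{eq:claw} be a system in $d$ space dimensions, with fluxes $f_1,\dots,f_d\in C^1(\mathcal U;\R^N)$ on an open set $\mathcal U\subset\R^N$. Let $Q=(\eta,q_1,\dots,q_d)$ be of class $C^1$ with $Dq_i=D\eta\,Df_i$. We fix a compact convex set $\mathcal U_0\subset\mathcal U$ and require solutions and approximations to take values in it, also in the definition of $\Min_{p,r}$. For Lipschitz $v$ we have $\Div Q(v)=D\eta(v)\res[v]$. This single entropy is enough to determine the rate.

\begin{theorem}\label{thm:sys}
Let $u$ be a weak solution of the system with $\Div Q(u)\ne0$.
\begin{enumerate}
\item[(i)] Every sequence of Lipschitz functions $v_j\to u$ in $L^1(\Omega)$ satisfies $\liminf\|\res[v_j]\|_1>0$, and $\|\res[v_j]\|_p\to\infty$ for all $p>1$.
\item[(ii)] Let $u\in BV(\Omega)$, $1\le p\le\infty$, $1\le r<\infty$ and $s=r/p'$. There are constants $c,C>0$ such that, for all small $\delta$,
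\[
c\,\delta^{-s}\le\Min_{p,r}(u;\delta)\le C\,\delta^{-s}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose a test function $\varphi$ with $\langle\Div Q(u),\varphi\rangle\ne0$. This number is the limit of $\int\varphi\,D\eta(v_j)\res[v_j]\dd y$, which gives the first claim. Since $u$ is a weak solution, $\res[v_j]\to0$ in distributions. If a subsequence were bounded in $L^p$ with $1<p<\infty$, it would converge weakly to zero. As $D\eta(v_j)\to D\eta(u)$ in $L^{p'}$, the integrals would then tend to zero, a contradiction. The case $p=\infty$ follows.

(ii) By (J1) and (J3) there is a set $\Sigma$ as in Section~\ref{sec:lower} with
\[
d_\Sigma=\int_\Sigma|(Q(u^+)-Q(u^-))\cdot\nu|\dd\Haus>0 .
\]
Let $v_j\to u$ in $L^r$, and apply Lemma~\ref{lem:local} with $Q_y=Q$, $\beta_y=D\eta$ and $c_\varphi>0$. The mass of $\pi_j$ is $C\Lambda e_j$, so H\"older's inequality and \eqref{eq:transfer} give
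\[
c_\varphi d_\Sigma\le C\Lambda^{1/p'}\|\res[v_j]\|_p\|v_j-u\|_r^s+C\Lambda^{-1/r}
\]
for large $j$. The constants do not depend on the sequence. Fixing $\Lambda$ so that the last term is at most $c_\varphi d_\Sigma/2$ proves the lower bound.

For the upper bound, extend $u$ to a $BV$ function on $\R^n$, compose it with the nearest point projection onto $\mathcal U_0$, and mollify at scale $\eps$. The result $u_\eps$ takes values in $\mathcal U_0$ and satisfies $\|u_\eps-u\|_r^r\le C\eps$, $\|\nabla u_\eps\|_1\le C$ and $\|\nabla u_\eps\|_\infty\le C/\eps$. Hence $\|\res[u_\eps]\|_p\le C\eps^{-1/p'}$. Take $\eps$ to be a small multiple of $\delta^r$.
\end{proof}

The theorem applies, for instance, to the solution of Sod's shock tube problem with the physical entropy. It requires neither small data nor isolated shocks.

\section{Discussion}\label{sec:disc}
For scalar conservation laws, entropy production is the only obstruction to approximating a bounded solution with small strong residual. When a $BV$ solution produces entropy, Theorem~\ref{thm:main} gives the exact leading-order price of accuracy, and no choice of architecture can lower it. The same mechanism affects a weak loss if a pointwise positive part is taken before the test function acts.

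Our statements concern exact integrals and networks of unrestricted size. A loss sampled at finitely many points can miss a thin layer, and we make no claim about the outcome of training. For $p=1$ and for the entropy loss the lower bounds are finite. They show that the loss cannot vanish near the solution, but they do not by themselves exclude accurate minimizers, and they are compatible with the good numerical results in \cite{CG}. We have not determined the sharp constant for systems. We also do not know whether Theorem~\ref{thm:main}(ii) holds for $p>1$ for entropy solutions that are not of bounded variation.

\appendix
\section{Nearly optimal shock profiles}\label{app:profiles}
We prove Lemma~\ref{lem:kernels}. For a fixed kernel, $V_{\rho,b}$ and $V_{\rho,b}'$ are continuous in $(\tau,b)$, and $V_{\rho,b}=S_b$ outside a fixed bounded interval. So both sides of each inequality in \eqref{eq:good} are continuous in $b$. In particular, the sets in the lemma are Borel.

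Let $\rho^0$ be any kernel supported in $B_{\gamma/2}$. Its profiles satisfy $\int|V-S_b|^r\le\gamma\Delta^r$ and $\|(a(V)\cdot\nu)V'\|_{L^p(\R)}\le C\Delta$. Since $p>1$, there is $\Delta_0\in(0,1]$ such that $\rho^0$ is good whenever $\Delta\le\Delta_0$. The set $\{b\in\mathcal B:\Delta\ge\Delta_0\}$ is compact. It therefore suffices to find, for each $b$ with $\Delta>0$, a kernel for which the inequalities in \eqref{eq:good} are strict.

Let $w(k)=\min(k-b^-,b^+-k)$ and $\alpha>0$. With $r/p=0$ if $p=\infty$, define
\[
\tau(k)=\int_{(b^-+b^+)/2}^k\frac{|a(k')\cdot\nu|+\alpha}{(w(k')+\alpha)^{r/p}}\dd k',\qquad b^-\le k\le b^+ .
\]
Let $V$ be the inverse function, extended by the constants $b^\pm$. It is Lipschitz and nondecreasing. Since $V(0)$ is the midpoint of the two states, $|V-S_b|=w(V)$. On the transition interval,
\[
|(a(V)\cdot\nu)V'|=\frac{|a(V)\cdot\nu|}{|a(V)\cdot\nu|+\alpha}\,(w(V)+\alpha)^{r/p}.
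\]
For $p=\infty$ this is at most $\bar a/(\bar a+\alpha)<1$. Each integrand in \eqref{eq:good} is at most $(w(V)+\alpha)^r$ on the transition interval and vanishes outside it. Substituting $k=V(\tau)$ and using $r-r/p=s$, we bound each integral by
\[
\int_{b^-}^{b^+}(w(k)+\alpha)^s\,(|a(k)\cdot\nu|+\alpha)\dd k .
\]
This tends to $\kappa_s(b)$ as $\alpha\to0$. So $V$ satisfies \eqref{eq:good} strictly for small $\alpha$.

Now replace $V$ by a mollification $V_h$. It converges to $V$ uniformly and agrees with $V$ outside a fixed bounded interval, and $V_h'\to V'$ in $L^p$ for $p<\infty$. Moreover, $(a(V_h)\cdot\nu)V_h'$ differs from the mollification of $(a(V)\cdot\nu)V'$ by a uniformly small amount, because $a$ is uniformly continuous on $[-m,m]$ and $V'$ is bounded. Hence $V_h$ satisfies \eqref{eq:good} strictly for small $h$.

Finally, take a nonnegative $g\in C_c^\infty(\nu^\perp)$ with integral one, and set
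\[
\rho(\xi)=\Delta^{-1}V_h'(\xi\cdot\nu)\,g\bigl(\xi-(\xi\cdot\nu)\nu\bigr).
\]
This is a kernel with $V_{\rho,b}=V_h$. \qed

\section{From Lipschitz functions to networks}\label{app:nets}
We prove Lemma~\ref{lem:nets}. Translate coordinates so that $0\in\Omega$, and let $v^\lambda(y)=v(\lambda y)$ on $\lambda^{-1}\Omega\supset\overline\Omega$. As $\lambda\uparrow1$, $v^\lambda\to v$ uniformly on $\Omega$, and
\[
\|\res[v^\lambda]\|_{L^p(\lambda^{-1}\Omega)}=\lambda^{1-n/p}\|\res[v]\|_p\to\|\res[v]\|_p .
\]
For fixed $\lambda$, let $w_h=\rho_h*v^\lambda$. On $\overline\Omega$,
\[
\res[w_h](y)-(\rho_h*\res[v^\lambda])(y)=\int\rho_h(y-z)\bigl(a(w_h(y))-a(v^\lambda(z))\bigr)\cdot\nabla v^\lambda(z)\dd z,
\]
which tends to zero uniformly as $h\to0$. So the two inequalities of the lemma hold for a function that is smooth near $\overline\Omega$. They persist under perturbations that are small in $C^1(\overline\Omega)$. For a smooth activation function that is not a polynomial, networks with one hidden layer approximate every $C^1$ function on $\R^n$, together with its gradient, uniformly on compact sets \cite[Theorem~4.1]{Pin}. This gives the required network. \qed

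\end{document}
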